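\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Capa}{Cap}

\begin{document}
\title{Overflow Thresholds of a Single Code\\ at Many Block Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known optimal thresholds for the overflow probability of codeword cost allow a new code for each block length. We ask which sequences of thresholds one zero-error streaming code can attain when its overflow probability is at most a fixed $\varepsilon\in(0,1)$ at every length. For i.i.d.\ sources on countable alphabets whose self-information has finite positive variance, we determine all such sequences up to an additive constant. The third-order term $-\frac12\ln n$ of block coding is lost at most lengths. The least worst-case loss on a finite set of lengths is, within a constant, the logarithm of a Riesz capacity of that set. The characterization extends to self-information with a power-law tail of index in $(0,1)\cup(1,2)$. Finally, for nonuniform i.i.d.\ sources on finite alphabets and binary codes, we show that the equivalence between overflow probability and fixed-length error probability fails by at least $(\frac14-o(1))\ln n$ nats, at infinitely many lengths, when one code stream must serve all square lengths.
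\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} overflow probability measures how often a variable-length code exceeds its budget. Merhav \cite{Merhav} studied its exponent for codeword length, and Uchida and Han \cite{UH} treated general sources and unequal symbol costs. Nomura \cite{Nomura} considered a non-vanishing overflow probability $\varepsilon$. He proved that a sequence of thresholds is achievable if and only if, after scaling by the cost capacity $\alpha$ and up to an additive constant, it is achievable by fixed-length codes with error probability $\varepsilon$. For an i.i.d.\ source with entropy $H$ and variance of self-information $\sigma^2$, he found the optimal threshold to second order:
\begin{equation}\label{twoterm}
\bar\eta_n=\frac1\alpha\left(nH+\sigma\sqrt n\,\Phi^{-1}(1-\varepsilon)\right),
\end{equation}
where $\Phi$ is the standard normal distribution function.

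At any one block length, (\ref{twoterm}) can be improved. For a finite alphabet and $\sigma>0$, the results of Strassen \cite{Strassen} and Kontoyiannis and Verd\'u \cite{KV}, combined with Nomura's argument, give the optimum $\bar\eta_n-\frac1{2\alpha}\ln n+O(1)$. Later work found third-order terms for unknown sources (Kosut and Sankar \cite{KS}), for random binning and distributed coding (Chen, Effros and Kostina \cite{CEK}), and for average length with errors (Sakai, Yavas and Tan \cite{SYT}). Nomura and Yagi \cite{NY} combined overflow with decoding errors. In all these works the code is designed for a given $n$.

An arithmetic coder, in contrast, produces one stream, and a reader who needs the first $n$ source letters reads only a prefix of it. It is then natural to ask which of Nomura's sequences of thresholds belong to a \emph{single} code. We answer this question up to $O(1)$. For an i.i.d.\ source with $0<\sigma^2<\infty$, the optimal sequences of losses relative to block coding, in nats, are
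\begin{equation}\label{intro}
\delta_n=-\ln\Biggl(\frac1{\sqrt n}+\sum_{t\ge n}\frac{w(t)}{\sqrt{t-n+1}}\Biggr)+O(1),
\end{equation}
where $w$ ranges over the probability distributions on $\N=\{1,2,\dots\}$. Every $w$ is realized by a code, and every code is bounded below by some $w$. It follows that a code can be within $\delta$ nats of the block optimum at only $O(e^{2\delta})$ lengths in total. If the self-information also has a finite third moment, then one code attains $\bar\eta_n+O(1)$ at all lengths, and no code improves on $\bar\eta_n$ by an amount tending to infinity. In this sense (\ref{twoterm}) is exact up to $O(1)$. We also show that the equivalence theorem of \cite{Nomura} has no single-code version.

Streaming codes have been studied under other criteria. Shayevitz, Meron, Feder and Zamir \cite{SMFZ} related average redundancy to delay, in essentially the model used here. Chang, Draper and Sahai \cite{CDS} studied error exponents at a fixed rate. The closest lower bounds known to us are the pointwise bounds of Barron \cite{Barron} and Kontoyiannis \cite{Kon}, which limit how far codeword length can fall below self-information. They do not settle our question, because a block-optimal code needs to beat the self-information only on an event of vanishing probability. Indeed, we shall see that a gain tending to infinity is possible along the cubes but not along the squares. To our knowledge, (\ref{intro}) and its consequences are new.

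We use several known ideas. Interval coding with unequal costs appears in \cite{SG,HU}, and our unused margins resemble the fictitious symbols of \cite{SMFZ}. The semimeasure of a monotone decoder comes from algorithmic information theory \cite{ZL}. The connection between second moments, capacities and the return times of a random walk is classical \cite{IM,BPP}. Our main step is Lemma \ref{lem:key}, which turns separate overflow constraints, one for each length, into a single Kraft-type constraint on $w$.

Section II defines the problem. Section III gives an upper bound for arbitrary source processes. Section IV contains the lemmas for i.i.d.\ sources. Section V proves the characterization and evaluates it in several cases. Section VI treats fixed-length codes, and Section VII concludes.

\section{Overflow Probability of Streaming Codes with Cost}
\subsection{Streaming codes}
A source is a stochastic process $X_1,X_2,\dots$ on a countable alphabet $\X$, and $P(x)=\Pr\{X^n=x\}$ for $x\in\X^n$. The code alphabet $\U$ is finite and has at least two symbols. Symbol $u$ has cost $c(u)\in(0,\infty)$, costs add along strings, and $c_{\max}=\max_{u\in\U}c(u)$. Logarithms are natural unless a base is shown. The cost capacity $\alpha>0$ is the root of $\sum_{u\in\U}e^{-\alpha c(u)}=1$. The sets $\X^*$ and $\U^*$ of finite strings include the empty string $\emptyset$, and $\preceq$ denotes the prefix order.

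\begin{definition}
A \emph{streaming code} is a pair of maps $\varphi:\X^*\to\U^*$ and $\psi:\U^*\to\X^*$, both monotone for $\preceq$, such that $\psi(\varphi(x))\preceq x$ for all $x$. The cost of decoding $n$ letters is
\[
D_n=\min\{c(u): u\preceq\varphi(X^m)\text{ for some }m,\ |\psi(u)|\ge n\},
\]
with $D_n=\infty$ if there is no such $u$. The code is \emph{lossless} if every $D_n$ is finite almost surely.
\end{definition}

Thus neither side withdraws its output, and the decoder never outputs a wrong letter. No bound on delay or complexity is imposed.

\subsection{Overflow thresholds and penalties}
Fix $0<\varepsilon<1$. Let $M_n$ be the least size of a subset of $\X^n$ with probability at least $1-\varepsilon$. The proof of the equivalence theorem in \cite{Nomura} shows that the best threshold of a prefix code designed for length $n$ is $\alpha^{-1}\ln M_n+O(1)$. We use this as the benchmark.

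\begin{definition}
The \emph{threshold} and the \emph{penalty} of a streaming code at length $n$ are
\[
\eta_n=\min\{\eta\in[0,\infty]:\Pr\{D_n>\eta\}\le\varepsilon\},\qquad
\delta_n=\alpha\eta_n-\ln M_n .
\]
\end{definition}

\begin{remark}
As in \cite{KV}, the bound $\varepsilon$ is imposed at each length. The condition in \cite{Nomura} concerns the limit superior of the overflow probability. When $0<\sigma^2<\infty$, that condition does not distinguish thresholds that differ by $o(\sqrt n)$.
\end{remark}

For an i.i.d.\ source we discard letters of probability zero and write $\imath(a)=-\ln P(a)$ and $H=\E\,\imath(X_1)$.

\begin{definition}
An i.i.d.\ source has \emph{index} $\gamma=2$ if $\sigma^2=\operatorname{Var}\imath(X_1)$ is positive and finite. It has index $\gamma\in(0,1)\cup(1,2)$ if $y^\gamma\Pr\{\imath(X_1)>y\}$ has a positive finite limit as $y\to\infty$. In both cases we put $\theta=1/\gamma$.
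\end{definition}

The main case is $\gamma=2$, which includes every nonuniform i.i.d.\ source on a finite alphabet. The other indices also occur: draw $k\ge1$ with probability $k^{-\gamma}-(k+1)^{-\gamma}$, and then draw a letter uniformly from the $k$th of a sequence of disjoint sets of sizes $2^k$. The entropy is finite exactly when $\gamma>1$.

\section{Relationship between Streaming Codes and Block Codes}
All our streaming codes come from the following form of arithmetic coding.

\begin{lemma}\label{lem:int}
Let $J(x)$, $x\in\X^*$, be closed intervals of positive length with $J(\emptyset)=[0,1]$. Suppose that the intervals $J(xa)$, $a\in\X$, are proper subintervals of $J(x)$ with disjoint interiors, and that $\sup_{x\in\X^n}|J(x)|\to0$. Let $\omega$ be the point common to all $J(X^n)$, and let $d_n$ be its distance to the nearer endpoint of $J(X^n)$. Then some streaming code satisfies, almost surely for all $n$,
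\[
\alpha D_n\le\ln(2/d_n)+\alpha c_{\max}.
\]
\end{lemma}
\begin{IEEEproof}
Starting from $I(\emptyset)=[-s,2-s]$, subdivide recursively into closed intervals $I(u)$, $u\in\U^*$, of lengths $2e^{-\alpha c(u)}$. There are countably many endpoints. By Fubini's theorem we can choose $s\in[0,1]$ so that $\omega$ is almost surely not one of them.

Let $\varphi(x)$ be the longest $u$ with $J(x)\subset I(u)$. Let $\psi(u)$ be the longest $x$ with $I(u)\subset J(x)$, or $\emptyset$ if there is none. Both maps are well defined and monotone. For $y=\psi(\varphi(x))$ we have $J(x)\subset J(y)$, which forces $y\preceq x$.

Suppose that $d_n>0$, and take the shortest $u$ with $\omega\in I(u)$ and $|I(u)|\le d_n$. Then $I(u)\subset J(X^n)$, so $|\psi(u)|\ge n$. Since $\omega$ is interior to $I(u)$, we have $J(X^m)\subset I(u)$, and hence $u\preceq\varphi(X^m)$, for large $m$. Minimality of $u$ gives $2e^{-\alpha c(u)}>d_ne^{-\alpha c_{\max}}$.
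\end{IEEEproof}

\begin{theorem}\label{th:gen}
For any source and any probability distribution $v$ on $\N$, there is a lossless streaming code with
\[
\delta_n\le-\ln v(n)+\alpha c_{\max}+\ln 8\qquad(n\ge1).
\]
\end{theorem}
\begin{IEEEproof}
Choose $A_n\subset\X^n$ with $|A_n|=M_n$ and probability at least $1-\varepsilon$. Give every string a positive weight, with total weight $1/4$. Then add $v(n)/(4M_n)$ to the weight of each $x\in A_n$. The resulting weights $\pi(x)$ sum to $1/2$.

Let $J(x)$ have length $2\sum_{y\succeq x}\pi(y)$. Place its children side by side, leaving a margin $\pi(x)$ at each end. Lemma \ref{lem:int} applies with $d_n\ge\pi(X^n)>0$, and $d_n\ge v(n)/(4M_n)$ when $X^n\in A_n$.
\end{IEEEproof}

In particular, a penalty of $(1+o(1))\ln n$ at all lengths is possible for every source. We shall see that Theorem \ref{th:gen} is tight up to a constant for index $\gamma<1$, and is not tight for $\gamma>1$.

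\section{Lemmas for i.i.d.\ Sources}
In this section and the next, the source is i.i.d.\ with index $\gamma\in(0,1)\cup(1,2]$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. All constants depend only on the source, the cost function and $\varepsilon$. Put
\[
S_n=\sum_{i=1}^n\imath(X_i),\qquad
b_n=\min\{b:\Pr\{S_n>b\}\le\varepsilon\},\qquad Y_n=S_n-b_n,
\]
so that $\Pr\{Y_n>0\}\le\varepsilon\le\Pr\{Y_n\ge0\}$. For a probability distribution $w$ on $\N$, define
\[
G_w(n)=n^{-\theta}+\sum_{t\ge n}w(t)(t-n+1)^{-\theta}.
\]
When $\gamma>1$, we also put $\beta=(1+\gamma)/2$ and $f(y)=(1+|y|)^{-\beta}$. Then $f(y+z)\ge f(y)f(z)$, the series $\sum_{j\in\mathbb Z}f(j)$ converges, and $\E\,\imath(X_1)^\beta<\infty$.

\begin{lemma}\label{lem:loc}
There are constants $h>0$ and $n_0\ge1$ for which the following hold.
\begin{enumerate}
\item[(i)] $\Pr\{y\le S_n\le y+1\}\le C(n+1)^{-\theta}$ for all $n\ge0$ and all real $y$.
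\item[(ii)] For $n\ge n_0$, both $\Pr\{-h<Y_n<0\}$ and $\Pr\{0<Y_n<h\}$ are at least $\kappa n^{-\theta}$.
\item[(iii)] $|\ln M_n-b_n+\theta\ln n|\le C$ for all $n\ge1$.
\item[(iv)] If $\gamma>1$, then $\E f(Y_t-Y_n)\ge\kappa(t-n+1)^{-\theta}$ for $1\le n\le t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
These are consequences of the local limit theorem; see the Appendix.
\end{IEEEproof}

The next lemma supplies the coding distribution for the direct part. Fix two distinct letters $a_0,a_1$.

\begin{lemma}\label{lem:mix}
Let $\gamma>1$. There is a constant $q>0$ such that, for every $w$, some positive function $Q$ on $\X^*$ satisfies $Q(\emptyset)=1$, $\sum_aQ(xa)=Q(x)$, and
\begin{align}
Q(xa_i)&\ge qQ(x)\qquad(x\in\X^*,\ i=0,1),\label{harnack}\\
Q(X^n)&\ge\kappa n^\theta G_w(n)f(Y_n)P(X^n)\qquad(n\ge1).\label{gain}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $x\in\X^n$ set
\[
Q(x)=\frac{P(x)}2\left(1+\sum_{t\ge1}w(t)\frac{\E[f(Y_t)\mid X^n=x]}{\E f(Y_t)}\right).
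\]
This is a mixture of probability measures on $\X^\infty$, which gives the two identities. By Lemma \ref{lem:loc}(i), $\E f(Y_t)\le Ct^{-\theta}$. For $t\ge n$, independence and Lemma \ref{lem:loc}(iv) give
\[
\E[f(Y_t)\mid X^n]\ge f(Y_n)\,\E f(Y_t-Y_n)\ge\kappa f(Y_n)(t-n+1)^{-\theta}.
\]
Since $t^\theta\ge n^\theta$ and $f\le1$, we obtain (\ref{gain}).

For $t>n$, write $F(a)=\E[f(Y_t)\mid X^{n+1}=xa]$. The inequality $f(y+z)\ge f(y)f(z)$ yields $F(a)\le(1+|\imath(a)-\imath(a_i)|)^\beta F(a_i)$. Averaging over $a$, we get
\[
\E[f(Y_t)\mid X^n=x]\le K_iF(a_i),\qquad K_i=\E(1+|\imath(X_1)-\imath(a_i)|)^\beta\in[1,\infty).
\]
The conditional expectations with $t\le n$ do not change when a letter is appended. Hence (\ref{harnack}) holds with $q=\min_iP(a_i)/K_i$.
\end{IEEEproof}

The last lemma is the core of the converse. At each length a code may choose its own overflow event, so we cannot assume that it succeeds on any prescribed set. It must, however, succeed with probability at least $\kappa n^{-\theta}$ on $\{Y_n>-h\}$. We show that enough of this probability comes from paths that have not already spent much weighted time at their current level.

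\begin{lemma}\label{lem:key}
Let $\{Z_n\}$ be a nonnegative supermartingale for the filtration of the source, with $Z_0=1$. Suppose that the numbers $r_n\ge0$ satisfy
\[
\Pr\{Z_n\ge n^\theta r_ne^{Y_n}\}\ge1-\varepsilon\qquad(n\ge n_0).
\]
Then there is a probability distribution $w$ on $\N$ with $r_n\le CG_w(n)$ for all $n\ge n_0$.
\end{lemma}
\begin{IEEEproof}
Denote the event in the hypothesis by $E_n$. Lemma \ref{lem:loc}(ii) gives $\Pr\{Y_t\le-h\}\le1-\varepsilon-\kappa t^{-\theta}$, and therefore
\begin{equation}\label{must}
\Pr(E_t\cap\{Y_t>-h\})\ge\kappa t^{-\theta}\qquad(t\ge n_0).
\end{equation}
We keep this value of $\kappa$ throughout the proof. For $n\le t$ put $k(n,t)=n^{-\theta}+(t-n+1)^{-\theta}$. Fix $N\ge n_0$, and let $\mu\ge0$ be any function supported on $\{n_0,\dots,N\}$ such that
\begin{equation}\label{primal}
\sum_{n\le t}\mu(n)k(n,t)\le1\qquad(n_0\le t\le N).
\end{equation}
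We first bound $\sum_t\mu(t)r_t$ by a constant.

\emph{1) Truncation.} For $j\ge0$ define
\[
I_j=(j-h,\,j+1-h],\qquad A_{j,t}=\sum_{n\le t}\mu(n)\one\{Y_n\in I_j\}.
\]
Using independent increments, Lemma \ref{lem:loc}(i) and $\max(n,t-n+1)\ge t/2$, we have
\[
\Pr\{Y_n\in I_j,\ Y_t\in I_j\}\le Cn^{-\theta}(t-n+1)^{-\theta}\le C_1t^{-\theta}k(n,t).
\]
By (\ref{primal}), $\E[A_{j,t}\one\{Y_t\in I_j\}]\le C_1t^{-\theta}$ for $n_0\le t\le N$. With $L=4C_1/\kappa$, Markov's inequality gives
\[
\sum_{j\ge0}\Pr\{Y_t\in I_j,\ A_{j,t}>L2^j\}\le\frac\kappa2t^{-\theta}.
\]
Let $F_{j,t}=\{Y_t\in I_j,\ A_{j,t}\le L2^j\}$. Subtracting the last bound from (\ref{must}), we find
\begin{equation}\label{trunc}
\sum_{j\ge0}\Pr(E_t\cap F_{j,t})\ge\frac\kappa2t^{-\theta}\qquad(n_0\le t\le N).
\end{equation}

\emph{2) Optional stopping.} Fix $j$, and put $\xi_t=\mu(t)\one_{F_{j,t}}$ and $R_t=L2^j-\sum_{n\le t}\xi_n$. Considering the last $n\le t$ at which $F_{j,n}$ occurs shows that $R_t\ge0$. The process $\sum_{n\le t}\xi_nZ_n+R_tZ_t$ starts at $L2^j$ and has increments $R_{t-1}(Z_t-Z_{t-1})$. It is therefore a supermartingale, and
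\[
\sum_t\mu(t)\,\E[Z_t\one_{F_{j,t}}]\le L2^j .
\]
On $E_t\cap F_{j,t}$ we have $t^\theta r_t\le e^{h-j}Z_t$. Together with (\ref{trunc}), this gives
\[
\sum_t\mu(t)r_t\le\frac2\kappa\sum_{j\ge0}\sum_t\mu(t)\,t^\theta r_t\Pr(E_t\cap F_{j,t})
\le\frac{2Le^h}\kappa\sum_{j\ge0}\left(\frac2e\right)^j=:C_2 .
\]

\emph{3) Duality.} The linear program that maximizes $\sum_t\mu(t)r_t$ subject to $\mu\ge0$ and (\ref{primal}) has value at most $C_2$. Its dual provides $v_N\ge0$, supported on $\{n_0,\dots,N\}$ and of total mass at most $C_2$, such that
\[
r_n\le\sum_{t\ge n}v_N(t)k(n,t)\le C_2n^{-\theta}+\sum_{t\ge n}v_N(t)(t-n+1)^{-\theta}
\]
for $n_0\le n\le N$. Take a subsequence along which $v_N$ converges pointwise to some $v$, whose mass is at most $C_2$. For fixed $n$, the terms with $t\ge n+m$ contribute at most $C_2m^{-\theta}$, uniformly in $N$. The outer inequality thus passes to the limit. Any probability distribution $w\ge v/C_2$ has the required property.
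\end{IEEEproof}

\section{Achievable Sequences of Overflow Thresholds}
\subsection{Formula for the optimal penalties}
\begin{theorem}\label{th:main}
Let the source be i.i.d.\ with index $\gamma\in(0,1)\cup(1,2]$, and let $0<\varepsilon<1$. There is a constant $B$, depending only on the source, the cost function and $\varepsilon$, with the following properties.
\begin{enumerate}
\item For every probability distribution $w$ on $\N$, some lossless streaming code satisfies
\[
\delta_n\le-\ln G_w(n)+B\qquad\text{for all }n\ge1.
\]
\item For every streaming code, some probability distribution $w$ on $\N$ satisfies
\[
\delta_n\ge-\ln G_w(n)-B\qquad\text{for all }n\ge1.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(Direct Part) If $\gamma<1$, then $\theta>1$ and
\begin{equation}\label{summable}
\sum_nG_w(n)\le2\sum_{j\ge1}j^{-\theta}<\infty .
\end{equation}
It suffices to apply Theorem \ref{th:gen} with $v$ proportional to $G_w$.

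Now let $\gamma>1$, and take $Q$ from Lemma \ref{lem:mix}. Build nested intervals with $|J(x)|=Q(x)$, always placing $J(xa_0)$ at the left end of $J(x)$ and $J(xa_1)$ at the right end. By (\ref{harnack}), every child has at most $1-q$ times the length of its parent, so Lemma \ref{lem:int} applies.

Let $\ell_n$ be the least $\ell\ge1$ for which $X_{n+1}\cdots X_{n+\ell}$ is neither $a_0^\ell$ nor $a_1^\ell$. The interval $J(X^{n+\ell_n})$ lies between $J(X^na_0^{\ell_n})$ and $J(X^na_1^{\ell_n})$. Hence $d_n\ge q^{\ell_n}Q(X^n)$. Combining Lemma \ref{lem:int}, (\ref{gain}), Lemma \ref{lem:loc}(iii) and the bound $\beta\ln(1+|y|)\le|y|/2+C$, we obtain
\begin{equation}\label{pointwise}
\alpha D_n\le\ln M_n-\ln G_w(n)+Y_n+\tfrac12|Y_n|+\Delta_n,
\end{equation}
where $\Delta_n=\ell_n\ln(1/q)+C$. The variable $\Delta_n$ is independent of $X^n$, and its law depends on neither $n$ nor $w$. It has finite mean, because $\Pr\{\ell_n>j\}=P(a_0)^j+P(a_1)^j$ for $j\ge1$. In particular, the code is lossless.

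It remains to choose $B$ so that the event $O_n=\{Y_n+\frac12|Y_n|+\Delta_n>B\}$ has probability at most $\varepsilon$. Let $B\ge2h$ and $n\ge n_0$. By Lemma \ref{lem:loc}(ii),
\[
\Pr\{Y_n>h\}\le\varepsilon-\kappa n^{-\theta}.
\]
If $Y_n\le h$, then $Y_n+\frac12|Y_n|\le\frac12Y_n+h$. On $O_n\cap\{Y_n\le h\}$ we therefore have
\[
0\le h-Y_n<2\Delta_n-2B+3h\le2\Delta_n-B/2 .
\]
Conditioning on $\Delta_n$ and using Lemma \ref{lem:loc}(i), we get
\[
\Pr(O_n\cap\{Y_n\le h\})\le Cn^{-\theta}\,\E\bigl[(1+2\Delta_n)\one\{\Delta_n>B/4\}\bigr].
\]
For large $B$ this is at most $\kappa n^{-\theta}$, so $\Pr(O_n)\le\varepsilon$. A further increase of $B$, independent of $w$, covers the finitely many $n<n_0$.

(Converse Part) Feed the decoder with independent symbols $U_1,U_2,\dots$, where $\Pr\{U_i=u\}=e^{-\alpha c(u)}$. Let $Q(x)$ now be the probability that $x\preceq\psi(U^k)$ for some $k$. By monotonicity of $\psi$, these events for the strings $xa$, $a\in\X$, are disjoint and are contained in the event for $x$. Thus $Q(\emptyset)=1$ and $\sum_aQ(xa)\le Q(x)$. Consequently $Z_n=Q(X^n)/P(X^n)$ is a nonnegative supermartingale with $Z_0=1$.

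If $u$ attains the minimum in the definition of $D_n$, then $\psi(u)\preceq\psi(\varphi(X^m))\preceq X^m$ for some $m$, so $X^n\preceq\psi(u)$. Hence $Q(X^n)\ge e^{-\alpha D_n}$, and
\begin{equation}\label{semi}
\Pr\{Q(X^n)\ge e^{-\alpha\eta_n}\}\ge1-\varepsilon .
\end{equation}
This is the hypothesis of Lemma \ref{lem:key} with $r_n=n^{-\theta}e^{b_n-\alpha\eta_n}$, where $r_n=0$ if $\eta_n=\infty$. That lemma and Lemma \ref{lem:loc}(iii) give $e^{-\delta_n}\le CG_w(n)$ for $n\ge n_0$.

Finally, at most $e^{\alpha\eta_n}$ strings in $\X^n$ satisfy $Q(x)\ge e^{-\alpha\eta_n}$, so (\ref{semi}) implies $\delta_n\ge0$. Since $G_w(n)\ge n_0^{-\theta}$ for $n<n_0$, the remaining lengths are covered by increasing $B$.
\end{IEEEproof}

\begin{remark}
The converse remains valid if the encoder is told $n$ and may choose any $u$ with $X^n\preceq\psi(u)$. The penalty is caused by having one decoder that never withdraws its output.
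\end{remark}

\subsection{Computation for all block lengths}
\begin{corollary}\label{cor:all}
Let $1<\gamma\le2$. Some lossless streaming code has $\delta_n\le\theta\ln n+B$ for all $n$. For every streaming code and every real $\delta$,
\[
\#\{n\ge1:\delta_n\le\delta\}\le Ce^{\gamma\delta}.
\]
In particular, the least possible value of $\limsup_n\delta_n/\ln n$ is $1/\gamma$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from $G_w(n)\ge n^{-\theta}$. Suppose that $k$ distinct lengths have $\delta_n\le\delta$. By Theorem \ref{th:main}, each of them has $G_w(n)\ge e^{-\delta-B}$. Summing over these lengths gives
\[
ke^{-\delta-B}\le2\sum_{j=1}^kj^{-\theta}\le\frac{2k^{1-\theta}}{1-\theta},
\]
which is the stated bound. It implies $\max_{n\le N}\delta_n\ge\theta\ln N-C$, and the same holds for the maximum over $N<n\le2N$. This proves the last claim.
\end{IEEEproof}

If $\gamma=2$ and $\E\,\imath(X_1)^3<\infty$, the Berry--Esseen theorem gives
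\begin{equation}\label{BE}
b_n=nH+\sigma\sqrt n\,\Phi^{-1}(1-\varepsilon)+O(1)=\alpha\bar\eta_n+O(1).
\end{equation}
We can now say how far a single code can improve on (\ref{twoterm}).

\begin{corollary}
Let the source be i.i.d.\ with $\sigma>0$ and $\E\,\imath(X_1)^3<\infty$. Some lossless streaming code has $\eta_n\le\bar\eta_n+C$ for all $n$. For every streaming code, every $r\ge0$ and every $N\ge1$,
\[
\frac1N\,\#\{n\le N:\eta_n\le\bar\eta_n-r\}\le Ce^{-2\alpha r}.
\]
\end{corollary}
\begin{IEEEproof}
By (\ref{BE}) and Lemma \ref{lem:loc}(iii), $\delta_n=\alpha(\eta_n-\bar\eta_n)+\frac12\ln n+O(1)$. Apply Corollary \ref{cor:all}, taking $\delta=\frac12\ln N-\alpha r+C$ for the second claim.
\end{IEEEproof}

Letting $\gamma$ decrease to $1$ in Corollary \ref{cor:all} shows that the coefficient of the general bound $(1+o(1))\ln n$ cannot be reduced, even among i.i.d.\ sources of finite entropy. For $\gamma<1$ a stronger statement holds.

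\begin{corollary}
Let $0<\gamma<1$, and let $\{s_n\}$ be a real sequence. A streaming code with $\sup_n(\delta_n-s_n)<\infty$ exists if and only if $\sum_ne^{-s_n}<\infty$.
\end{corollary}
\begin{IEEEproof}
Sufficiency is Theorem \ref{th:gen}. Necessity follows from Theorem \ref{th:main} and (\ref{summable}).
\end{IEEEproof}

\subsection{Computation for a prescribed set of block lengths}
For a finite nonempty set $T\subset\N$, define its discrete Riesz capacity by
\[
\frac1{\Capa(T)}=\min_\mu\sum_{n,t\in T}\frac{\mu(n)\mu(t)}{(1+|n-t|)^\theta},
\]
where $\mu$ ranges over the probability distributions on $T$. The empty set has capacity zero.

\begin{theorem}\label{th:cap}
Let the source be i.i.d.\ with index $1<\gamma\le2$.
\begin{enumerate}
\item For every finite nonempty $T\subset\N$,
\[
\Bigl|\inf_{(\varphi,\psi)}\max_{n\in T}\delta_n-\ln\Capa(T)\Bigr|\le B+\ln2 .
\]
\item Let $T\subset\N$ be infinite, and put $T_k=T\cap[2^k,2^{k+1})$. A streaming code with $\theta\ln n-\delta_n\to\infty$ along $T$ exists if and only if
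\begin{equation}\label{wiener}
\sum_{k\ge0}2^{-k\theta}\Capa(T_k)<\infty .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $\mu_T$ attain the minimum defining the capacity. By the first-order conditions, the function $t\mapsto\sum_n\mu_T(n)(1+|n-t|)^{-\theta}$ is constant on the support of $\mu_T$, where it must equal $1/\Capa(T)$. Comparing any $t$ with the largest support point not exceeding it, if there is one, gives
\begin{equation}\label{pot}
\sum_{n\le t}\mu_T(n)(t-n+1)^{-\theta}\le\frac1{\Capa(T)}\qquad(t\in\N).
\end{equation}
Comparison with the smallest support point gives $\sum_n\mu_T(n)n^{-\theta}\le1/\Capa(T)$. Thus every $w$ satisfies $\min_{n\in T}G_w(n)\le\sum_n\mu_T(n)G_w(n)\le2/\Capa(T)$.

In the other direction, every distribution $\mu$ on $T$ satisfies
\[
\sum_{n\le t}\mu(n)\mu(t)(t-n+1)^{-\theta}\ge\frac1{2\Capa(T)},
\]
where the sum is over pairs. By the minimax theorem, there is a distribution $w_T$ on $T$ with
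\begin{equation}\label{wT}
\sum_{t\ge n}w_T(t)(t-n+1)^{-\theta}\ge\frac1{2\Capa(T)}\qquad(n\in T).
\end{equation}
The claim now follows from Theorem \ref{th:main}.

2) By Theorem \ref{th:main}, such a code exists if and only if $n^\theta G_w(n)\to\infty$ along $T$ for some $w$. Write $p_k=2^{-k\theta}\Capa(T_k)$, and omit the empty sets $T_k$.

If $\sum_kp_k<\infty$, choose positive $\lambda_k\to\infty$ with $\sum_k\lambda_kp_k=1$, and take $w=\sum_k\lambda_kp_kw_{T_k}$. Then (\ref{wT}) gives $n^\theta G_w(n)\ge\lambda_k/2$ on $T_k$.

Conversely, suppose that $n^\theta G_w(n)\to\infty$ along $T$. For $n\in T_k$, the terms with $t\ge2^{k+2}$ contribute at most $n^{-\theta}$ to $G_w(n)$. For large $k$ we therefore have
\[
\sum_{n\le t<2^{k+2}}w(t)(t-n+1)^{-\theta}\ge2^{-k\theta}\qquad(n\in T_k).
\]
Averaging with $\mu_{T_k}$ and using (\ref{pot}) gives $p_k\le\sum_{2^k\le t<2^{k+2}}w(t)$. These bounds sum to at most $2$.
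\end{IEEEproof}

\begin{remark}
Suppose that $T$ has $k$ points with gaps at least $d$. The uniform distribution gives
\begin{equation}\label{gaps}
\frac1{\Capa(T)}\le\frac1k+\frac{2}{(1-\theta)(kd)^\theta}.
\end{equation}
Also, $\Capa(T)\le\min\{k,(1+\max T-\min T)^\theta\}$. For $\gamma=2$, an arithmetic progression of $k$ lengths with difference $d$ therefore has optimal penalty $\ln\min\{k,\sqrt{kd}\}+O(1)$, wherever it starts. For $\gamma=2$ the same estimates show that (\ref{wiener}) holds for the cubes and fails for the squares. Condition (\ref{wiener}) has the form of Wiener's test for a random walk to return to its starting level only finitely often at times in $T$; compare \cite{IM,BPP}.
\end{remark}

\section{Failure of the Equivalence with Fixed-length Coding}
A single code can also be required in fixed-length coding. An \emph{embedded fixed-length code} maps the source sequence to one infinite binary sequence. For each length $n$ of interest, a decoder estimates $X^n$ from the first $m_n$ bits, where $m_n$ is deterministic. Its errors need not be detected.

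For block codes, \cite{Nomura} converts error probability into overflow probability at constant extra cost. The next theorem shows that no such conversion exists from embedded codes to streaming codes.

\begin{theorem}\label{th:sep}
Let the source be i.i.d.\ on a finite alphabet with $\sigma>0$. Let $\U=\{0,1\}$ and $c\equiv1$, so that $\alpha=\ln2$. There is an embedded fixed-length code whose error probability is at most $\varepsilon$ at every sufficiently large square $n$, with
\[
m_n\ln2\le\ln M_n+\tfrac14\ln n+3\ln\ln n+O(1).
\]
In contrast, every streaming code has $\eta_n\ln2\ge\ln M_n+\frac12\ln n-C$ at infinitely many squares.
\end{theorem}
\begin{IEEEproof}
By (\ref{gaps}), the set $\{j^2:k\le j<2k\}$ has capacity at least $\kappa k$. Theorem \ref{th:cap} then gives the statement about streaming codes.

For the construction, let $n=j^2$, $s=(j-1)^2$ and $d=n-s=2j-1$. Starting from $[0,1]$, we divide the interval $J(z)$ of each $z\in\X^s$ into intervals $J(x)$ of lengths $P(x)$, one for each extension $x\in\X^n$ of $z$. Whatever order is used, the limit point $\omega$ is uniform on $[0,1]$, and it is uniform on $J(X^n)$ given $X^n$. The code sequence is the binary expansion of $\omega$. We specify the order for large $j$; for small $j$ it is arbitrary.

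\emph{1) The order.} Put
\[
m_n=\left\lceil\log_2\frac{e^{b_n}(\ln n)^3}{\sqrt d}\right\rceil,\qquad\tau=2^{-m_n}.
\]
By Lemma \ref{lem:loc}(iii), $m_n$ has the stated size. For large $j$,
\[
e^{-b_n}\le\tau\le e^{-b_n}\sqrt d\,(\ln n)^{-3}.
\]
Let $V=Y_n-Y_s$, which is independent of $X^s$. By (\ref{BE}) and $\sqrt n-\sqrt s=1$, it differs from $S_n-S_s-dH$ by a bounded deterministic amount. Define $R$ by $1-\Phi(R/(\sigma\sqrt d))=(\ln n)^{-2}$. The Berry--Esseen theorem gives, for large $j$,
\begin{equation}\label{tails}
\Pr\{V>R+h\}\ge\tfrac12(\ln n)^{-2},\qquad
\Pr\{V>R-\ln n\}\le2(\ln n)^{-2}.
\end{equation}

Call $x\in\X^n$ \emph{likely} if its value of $Y_n$ is at most $h$, and \emph{unlikely} otherwise. Call $z\in\X^s$ \emph{good} if its value of $Y_s$ is at least $-R$. By Lemma \ref{lem:loc}(i), the number of likely extensions of $z$ is
\[
N(z)=P(z)\,\E[e^{S_n}\one\{Y_n\le h\}\mid X^s=z]\le CP(z)e^{b_n}/\sqrt d .
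\]
If $z$ is good, (\ref{tails}) shows that its unlikely extensions have total probability at least $\frac12P(z)(\ln n)^{-2}$. For large $j$ this exceeds $4\tau N(z)$. Each unlikely extension has probability less than $\tau$. When $N(z)\ge1$, we can therefore form $N(z)+1$ disjoint groups of unlikely extensions, each of total probability in $[\tau,2\tau)$.

Arrange these groups alternately with the likely extensions, beginning and ending with a group, and put the remaining extensions last. Each likely extension of a good $z$ is now at distance at least $\tau$ from the interval of every other likely string. For all other $z$, use any order.

\emph{2) The decoder.} The first $m_n$ bits specify a dyadic cell of length $\tau$, which almost surely has $\omega$ in its interior. The decoder outputs a likely string whose interval meets that interior, or an arbitrary string if there is none.

Suppose that $X^n$ is likely. It is the only candidate if $X^s$ is good, and also if the cell lies inside $J(X^n)$. Given $X^n$, the latter condition fails with probability at most $2\tau/P(X^n)\le2\sqrt d\,e^{Y_n}$. The error probability is thus at most
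\[
\Pr\{Y_n>h\}+\Pr\{Y_s<-R,\ -\ln n\le Y_n\le h\}+2\sqrt d/n .
\]
The first term is at most $\varepsilon-\kappa/\sqrt n$, and the last is $O(n^{-3/4})$. The middle event forces $V>R-\ln n$ and, given $V$, confines $Y_s$ to an interval of length $h+\ln n$. By (\ref{tails}) and Lemma \ref{lem:loc}(i), its probability is $O(1/(\sqrt n\ln n))$. The sum is at most $\varepsilon$ for large $j$.
\end{IEEEproof}

The embedded decoder lends the intervals of unlikely strings to their likely neighbors at one length, and takes them back at the next. A decoder that must never output a wrong letter cannot do this.

\section{Concluding Remarks}
For the i.i.d.\ sources considered here, every streaming code is matched up to a constant, at all lengths at once, by an arithmetic code built from a distribution over target lengths. The cost function enters the answer only through $\alpha$ and the additive constant. With a finite third moment and $\sigma>0$, the second-order threshold of \cite{Nomura} is optimal up to $O(1)$ for a code that must serve all lengths.

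We have not determined the additive constants, or the optimal penalties for sources with memory. Theorem \ref{th:sep} is a separation only, and we do not claim that its coefficient $\frac14$ is optimal. The third-order term of an embedded fixed-length code that must serve every length remains open.

\appendices
\section{Proof of Lemma \ref{lem:loc}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
Put $e_n=nH$ if $\gamma>1$, and $e_n=0$ if $\gamma<1$. We use the following classical facts. The variables $(S_n-e_n)/n^\theta$ converge in law to a normal or stable distribution \cite{GK}. Its density $g$ is bounded and continuous. It is positive on $\mathbb R$ if $\gamma>1$, and positive exactly on $(0,\infty)$ if $\gamma<1$ \cite{Zol}. If $\imath(X_1)$ is not supported on a translate of a lattice, Stone's local limit theorem \cite{Stone} states that, for each fixed $l>0$ and uniformly in $y$,
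\[
n^\theta\Pr\{y<S_n\le y+l\}=l\,g\bigl((y-e_n)/n^\theta\bigr)+o(1).
\]
Otherwise, let $l$ be the maximal span. Gnedenko's theorem \cite{GK} gives the same formula for $n^\theta\Pr\{S_n=y\}$, uniformly over the translate of $l\mathbb Z$ that carries $S_n$.

\emph{Proof of (i) and (ii).} Part (i) follows because $g$ is bounded. Take $h=1$ in the nonlattice case, and take $h$ to be twice the span in the lattice case. The normalized quantiles $(b_n-e_n)/n^\theta$ converge to the $(1-\varepsilon)$-quantile of $g$, at which $g$ is positive. Hence there are $\rho,\kappa_1>0$ and $n_0$, with $\rho n_0^\theta\ge h$, such that
\begin{equation}\label{window}
\Pr\{y<Y_n<y+h\}\ge\kappa_1n^{-\theta}\qquad(n\ge n_0,\ |y|\le\rho n^\theta).
\end{equation}
This contains (ii).

\emph{Proof of (iii).} The strings with $Y_n\le0$ have total probability at least $1-\varepsilon$. By (i),
\[
M_n\le\E[e^{S_n}\one\{Y_n\le0\}]\le Ce^{b_n}n^{-\theta}\sum_{j\ge0}e^{-j}.
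\]
The strings with $Y_n<0$ are the most probable ones, and their total probability is at most $1-\varepsilon$. So $M_n$ is at least their number. By (ii), that number is at least $\kappa e^{b_n-h}n^{-\theta}$ for $n\ge n_0$. The finitely many smaller $n$ are absorbed in the constant.

\emph{Proof of (iv).} The case $t=n$ is trivial. Let $m=t-n\ge1$, and put
\[
W=S_t-S_n-mH,\qquad y=b_t-b_n-mH,
\]
so that $Y_t-Y_n=W-y$. We have $\E|W|\le Cm^\theta$. For $\gamma=2$ this is the Cauchy--Schwarz inequality. For $1<\gamma<2$, split each summand according to whether it exceeds $m^\theta$. The small parts have total variance $O(m\cdot m^{\theta(2-\gamma)})=O(m^{2\theta})$, and the large parts have total mean $O(m\cdot m^{\theta(1-\gamma)})=O(m^\theta)$.

Next we show that $|y|\le Cm^\theta$. By (i) and the independence of $W$ and $Y_n$, for every $z$,
\[
|\Pr\{Y_n+W>z\}-\Pr\{Y_n>z\}|\le C(1+\E|W|)n^{-\theta}\le C_3m^\theta n^{-\theta}.
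\]
Let $k=\lfloor C_3m^\theta/\kappa_1\rfloor+1$. If $n\ge n_0$ and $kh\le\rho n^\theta$, we apply (\ref{window}) to $k$ adjacent intervals on each side of zero and obtain
\[
\Pr\{Y_n+W>kh\}<\varepsilon<\Pr\{Y_n+W>-kh\}.
\]
Since $y$ is the least $z$ with $\Pr\{Y_n+W>z\}\le\varepsilon$, it follows that $|y|\le kh\le Cm^\theta$. In the remaining cases $n\le Cm$, and then
\[
|y|\le|b_t-tH|+|b_n-nH|\le Ct^\theta\le Cm^\theta .
\]

Thus $y/m^\theta$ stays in a fixed compact set, on which $g$ is bounded away from zero. For all large $m$, the local limit theorem gives
\[
\E f(W-y)\ge f(h)\Pr\{y<W<y+h\}\ge\kappa m^{-\theta}.
\]
For the finitely many other $m$, Jensen's inequality gives $\E f(W-y)\ge(1+\E|W|+|y|)^{-\beta}\ge\kappa$, uniformly in $n$. \hfill\IEEEQED

\end{document}
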